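# Optimal Error Rates for Cholesky Factor Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The *pi*Cholesky method approximates the Cholesky factor of an $n\times n$ matrix $A+\lambda I$, for $\lambda\in[a,b]$, by a linear combination of $g$ exact factors. Its known error bound covers quadratic fits and involves an unestimated function of $A$. We give an explicit bound for fits of every degree. We then determine the best worst-case relative error of any $g$-term scheme, up to a factor polynomial in $g$. In the root mean-squared norm the optimal rate is geometric and independent of $n$. In the spectral norm there is a sharp threshold at $g=\log(b/a)\log n/(2\pi^2)$. Below it the error of every scheme stays bounded away from zero, and above it the error decays with an exponent that we compute exactly. The optimal rates are attained with nodes and weights that do not depend on $A$.

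## 1 Introduction

Tuning a ridge regression requires solving systems with the matrix $A+\lambda I$ for many values of $\lambda$. Each Cholesky factorization costs $\mathcal O(n^3)$ operations. Kuang, Gittens and Hamid [9] proposed to factorize at only $g$ values and to fit a polynomial in $\lambda$ to each entry of the factor.

Their main result [9, Theorem 4.7] bounds the root mean-squared error of a quadratic fit. It involves a quantity $\mathrm R$, meant to measure the third derivative of the factor, whose relation to the eigenvalues of $A$ is left open. It therefore does not say how many factorizations a given accuracy requires.

Our goal is to answer that question. We obtain:

**a–** An explicit bound for *pi*Cholesky at every degree, with the best geometric rate possible for polynomials.

**b–** A faster scheme whose root mean-squared error is optimal among all $g$-term schemes, up to a polynomial factor in $g$.

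**c–** The optimal rate in the spectral norm, which is the norm that controls the computed solutions, together with a sharp threshold for the number of factorizations.

The key observation is that the factor is holomorphic in $\log\lambda$ on a strip of half-width $\pi$, but can oscillate without damping at all frequencies up to about $(\log n)/2\pi$. These two facts determine the optimal error.

## 2 Related Work

Perturbation bounds for the Cholesky factor are classical [12]. Edelman and Mascarenhas [3] found a logarithmic dependence on $n$ in the spectral norm, and Boche and Pohl [2] found a similar effect in spectral factorization. These results compare two nearby factors. They do not give rates of approximation along a path. Other methods approximate the ridge solution path rather than the factors [16]. We know of no earlier improvement of the bound in [9], and of no earlier lower bound for this problem.

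Several of our tools are borrowed. Theorem 4.1 is an elementary estimate of the type that Golub and Van Loan [5] and Higham [7] studied for non-Hermitian definite matrices. Blaschke products govern the widths of classes of analytic functions, as shown by Fisher and Micchelli [4]. Our interpolation formula adapts that of Sugihara [11], and the use of Green potentials to place its nodes follows Tanaka, Okayama and Sugihara [13]. The link between Toeplitz Cholesky factors and outer functions comes from Szegő's prediction theory [6]. Our threshold is an analogue of the time–bandwidth count of Landau and Pollak [10]. The main new step is to show that Cholesky factors of order $n$ are as hard to approximate as their analytic bounds permit.

## 3 Interpolation Framework

### 3.1 Preliminaries

Let $A$ be a real positive semidefinite matrix of order $n$ (the order is $d+1$ in [9]). Write $\mathcal C$ for the lower Cholesky factor and $L(\lambda)=\mathcal C(A+\lambda I)$. Fix $0<a<b$ and put $h=\frac12\log(b/a)$. After rescaling $A$ we may assume that $[a,b]=[e^{-h},e^h]$.

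We use the norms $\|X\|_{\rm rms}=\|X\|_F/\sqrt n$ and $\|X\|_{\rm col}=\max_k\|Xe_k\|_2$. They satisfy
$$\|X\|_{\rm rms}\le\|X\|_{\rm col}\le\|X\|_2\le\sqrt n\,\|X\|_{\rm col}.$$

### 3.2 Relative Error of Approximate Factors

The relative error of an approximation $\hat L$ is
$$\Delta(\lambda)=L(\lambda)^{-1}\hat L(\lambda)-I .$$
Suppose that $\|\Delta\|_2\le\varepsilon<1$, and let $x$ and $\hat x$ solve $LL^Tx=y$ and $\hat L\hat L^T\hat x=y$. Then $L^T\hat x=[(I+\Delta)(I+\Delta)^T]^{-1}L^Tx$. Hence $\hat x$ has relative error at most $(1-\varepsilon)^{-2}-1$ in the energy norm, for every $y$.

We call $\hat L$ a *$g$-term approximation* if its values lie in a linear space of matrices of dimension at most $g$. For each of the three norms, define
$$E_\bullet(g,n)=\sup_{A\succeq0}\ \inf_{\hat L\ g\text{-term}}\ \sup_{\lambda\in[a,b]}\|\Delta(\lambda)\|_\bullet .$$
The space and the coefficients may depend arbitrarily on $A$. So the infimum covers *pi*Cholesky with any basis of functions, and every linear combination of $g$ adaptively chosen exact factors. Some such restriction is necessary, since one exact factor determines $A$.

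### 3.3 The Interpolation Scheme

For a finite set $T\subset\mathbb R$ and $t\in T$, let
$$W_T(u)=\prod_{t'\in T}\tanh\frac{u-t'}4,\qquad c_t(x)=\frac{e^{(x-t)/4}}{\cosh^2((x-t)/4)}\,\frac{W_{T\setminus t}(x)}{W_{T\setminus t}(t)}. \tag{1}$$

Given $\sigma\ge0$ and an integer $g>2h\sigma/\pi$, let $\tau>0$ be the unique solution of
$$\frac1\pi\int_{-h}^h\sqrt{\sigma^2+\frac{\tau^2}{\cosh h-\cosh t}}\,dt=g. \tag{2}$$
Define a measure on $\mathbb R$ and its signed distribution function by
$$d\nu=\frac1\pi\Big(\sigma^2+\frac{\tau^2}{\cosh h-\cosh t}\Big)_+^{1/2}dt,\qquad \Phi(t)=\int_{-h}^t d\nu .$$
For $\vartheta\in\{0,\frac12\}$, form the node set $T_\vartheta$ as follows: for each $v\in\mathbb Z+\vartheta$ in the range of $\Phi$, take the solution of $\Phi(t)=v$ of least modulus. The interval $[-h,h]$ contains exactly $g$ points of $T_{1/2}$ and $g+1$ points of $T_0$. All nodes lie in the support of $\nu$.

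> **Algorithm 1**
>
> **Input:** $A$, $\sigma\ge0$, and $g>2h\sigma/\pi$.
>
> **Output:** a $g$-term approximation $\hat L$.
>
> 1. Set $T=T_{1/2}\cap[-h-g,h+g]$ and form the weights (1).
> 2. Compute $L(e^t)$ at the $g$ points $t\in T\cap[-h,h]$.
> 3. Return $\hat L(\lambda)=\sum_{t\in T\cap[-h,h]}c_t(\log\lambda)L(e^t)$.

Nodes outside $[-h,h]$ shape the weights but require no factorization.

**Computational Complexity:** The factorizations take $\mathcal O(gn^3)$ operations, and each evaluation takes $\mathcal O(gn^2)$. The scalar weights can be tabulated in advance.

## 4 Theoretical Analysis

There are two difficulties. The first is to control $L(\lambda)$ without reference to the conditioning of $A$, and we handle it by a congruence followed by analytic continuation. The second is to find one matrix of order $n$ that defeats every $g$-term approximation, and we build it from Toeplitz matrices and Schur complements.

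Throughout, $C$, $c$ and $g_0$ are positive constants that depend only on $b/a$ and may change from line to line. We write $u=x+iy$ and $\Sigma=\{|y|<\pi\}$.

### 4.1 Performance Guarantee

With $\tau$ as in (2), define
$$\eta(g,\sigma)=\int_0^\pi\left(\sqrt{\sigma^2+\frac{\tau^2}{\cosh h-\cos y}}-\sigma\right)dy,\qquad \sigma_n=\frac{\log n}{2\pi},\qquad g_*=\frac{2h\sigma_n}{\pi}=\frac{\log(b/a)\log n}{2\pi^2}.$$
Our main result, Theorem 4.8, states that for $g\ge g_0$ and $n\ge2(g+1)$,
$$E_{\rm rms}(g,n)=e^{-\eta(g,0)+\mathcal O(\log g)},\qquad E_2(g,n)=e^{-\eta(g,\sigma_n)+\mathcal O(\log g)}\quad\text{if } g>g_* .$$
It also shows that $g_*$ is a sharp threshold for $E_2$.

When $\sigma=0$, both integrals reduce to the complete elliptic integral $K$, written as a function of its modulus:
$$\eta(g,0)=\pi g\,\frac{K(\sqrt{a/b})}{K(\sqrt{1-a/b})}\ \ge\ \frac{\pi^2g}{\log(16b/a)} .$$
The inequality is recorded in [1, §3]. By contrast, the best worst-case exponent for polynomials in $\lambda$ is $g\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}$ (Theorem 4.2). The experiments in [9] use $b/a=10^3$. For that ratio the two exponents are about $1.02g$ and $0.063g$.

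### 4.2 Proof of the upper bounds

For a real symmetric $B$ with $0\preceq B\preceq I$ and $z>0$, put
$$F_B(z)=\mathcal C\big(I+(z-1)B\big),\qquad\text{so that}\qquad \|F_B(z)\|_2^2\le\max(1,z).$$
Uniqueness of the Cholesky factor gives
$$L(\lambda)^{-1}L(z\lambda)=F_B(z),\qquad B=\lambda L(\lambda)^{-1}L(\lambda)^{-T}\preceq I. \tag{3}$$
Our first step is to continue $F_B$ to complex $z$.

**Theorem 4.1.** *The function $F_B$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, where*
$$\|F_B(z)\|_{\rm col}^2\le\frac{\max(1,|z|)}{\cos(\frac12\arg z)} .$$

*Proof.* Let $M=I+(z-1)B$ and $\theta=\arg z$. For a complex unit vector $v$, put $p=v^*Bv\in[0,1]$. Then
$$|v^*Mv|\ge\operatorname{Re}\big(e^{-i\theta/2}(1-p+pz)\big)=(1-p+p|z|)\cos(\theta/2)>0 .$$
So all leading principal minors of $M$ are nonzero, and its $LDL^T$ factorization is holomorphic in $z$. The pivots have holomorphic square roots, because the slit plane is simply connected. This gives a lower triangular extension $F$ with $FF^T=M$.

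By convexity, $M^*M\preceq I-B+|z|^2B$. Hence $\|Mv\|^2\le\max(1,|z|)(1-p+p|z|)$, and for every vector $v$,
$$\|Mv\|^2\le\frac{\max(1,|z|)}{\cos(\theta/2)}\,|v^*Mv| .$$
Take $v=F^{-T}e_k$. This vector is supported on the coordinates $\le k$, while $Mv=Fe_k$ is supported on the coordinates $\ge k$. Thus $v^*Mv=F_{kk}/\overline{F_{kk}}$ has modulus one. ∎

This already gives an explicit guarantee for the original method. Let $p_\pi$ be the entrywise least-squares polynomial of degree $r$ at $g>r$ distinct nodes $\lambda_i$. Let $V$ be the $g\times(r+1)$ Vandermonde matrix of the nodes, and put $\Lambda(\lambda)=\|(1,\lambda,\dots,\lambda^r)V^\dagger\|_{\ell^1}$.

**Theorem 4.2.** *Let $s=\lambda_c+\lambda_{\min}(A)$ and $0<w\le\gamma<s$, and suppose that $|\lambda_i-\lambda_c|\le w$ for all $i$. Put $\rho=(s+\sqrt{s^2-\gamma^2})/\gamma$. For $|\lambda-\lambda_c|\le\gamma$,*
$$\big\|L(\lambda_c)^{-1}(L(\lambda)-p_\pi(\lambda))\big\|_{\rm col}\le\min\left\{\frac{\gamma^{r+1}+\Lambda(\lambda)w^{r+1}}{s^r\sqrt{s^2-\gamma^2}},\ \frac{2\sqrt2\,(1+\Lambda(\lambda))}{\rho^r(\rho-1)}\right\}.$$
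*Even for $n=1$, no sequence of polynomials of degree $r$ converges on this interval at a geometric rate better than $\rho^{-r}$.*

*Proof.* With $B=sL(\lambda_c)^{-1}L(\lambda_c)^{-T}\preceq I$, we have $L(\lambda_c)^{-1}L(\lambda_c+st)=F_B(1+t)$. On the disk $|z-1|<1$ we have $|\theta|<\pi/2$ and $|z|<2\cos\theta$. So Theorem 4.1 bounds each squared column norm there by $2$.

Write $F_B(1+t)=I+\sum_{j\ge1}F_jt^j$. Parseval's identity gives $\sum_{j\ge1}\|F_je_k\|^2\le1$. By Cauchy–Schwarz, the Taylor remainder of degree $r$ is at most $|t|^{r+1}/\sqrt{1-|t|^2}$.

The Bernstein ellipse of $[\lambda_c-\gamma,\lambda_c+\gamma]$ with parameter $\rho$ has its interior in the disk $|\lambda-\lambda_c|<s$. So the $j$th Chebyshev coefficient is at most $2\sqrt2\rho^{-j}$ [14, Chapter 8], and the Chebyshev remainder is at most $2\sqrt2\rho^{-r}/(\rho-1)$.

The fit is linear and reproduces polynomials of degree $r$. Its error is therefore at most either remainder at $\lambda$, plus $\Lambda(\lambda)$ times the largest value of that remainder at a node. This gives both bounds.

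For $n=1$, the function $\sqrt{A+\lambda}$ has a branch point on the ellipse. By Bernstein's converse theorem [14, Chapter 8], a better rate would make it holomorphic inside a larger ellipse. ∎

For $r=2$ and $D=n(n+1)/2$, the quantity studied in [9] thus satisfies
$$\frac{\|L(\lambda)-p_\pi(\lambda)\|_F}{\sqrt D}\le\sqrt{\frac{2(\lambda_{\max}(A)+\lambda_c)}{n+1}}\ \frac{\gamma^3+\Lambda(\lambda)w^3}{s^2\sqrt{s^2-\gamma^2}} .$$
Only the extreme eigenvalues of $A$ appear.

*Remark.* We do not use the derivative formulas of [9]. Their derivation identifies a triangular matrix with its transpose, which leads to an $\mathrm R$ built from $(I\otimes L+L\otimes I)^{-1}$. For $A=\left(\begin{smallmatrix}1&m\\m&2m^2\end{smallmatrix}\right)$ we have $L_{11}\ge1$ and $0\le L_{21}\le L_{22}$, so this inverse and $\mathrm R$ stay bounded as $m\to\infty$. However, the error in $L_{21}=m/\sqrt{1+\lambda}$ is proportional to $m$. The printed $\mathrm R$ must therefore be replaced by a bound on the true third derivative.

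We next use the whole slit plane, which corresponds to $\Sigma$ under $z=e^u$. We will need the identity
$$\Big|\tanh\frac u4\Big|^2=\frac{\cosh(x/2)-\cos(y/2)}{\cosh(x/2)+\cos(y/2)}. \tag{4}$$

**Theorem 4.3.** *For every $A\succeq0$, every nonempty finite $T\subset\mathbb R$ and every real $x$,*
$$\Big\|I-\sum_{t\in T}c_t(x)L(e^x)^{-1}L(e^t)\Big\|_{\rm col}\le8\sqrt{|T|}\,|W_T(x)| .$$

*Proof.* By continuity we may assume $x\notin T$. Take $B$ from (3) with $\lambda=e^x$, and consider
$$v\longmapsto F_B(e^v)\,\frac{e^{-v/4}}{2\sinh(v/2)}\,\frac{W_T(x)}{W_T(x+v)} .$$
Its poles in $\Sigma$ are at $0$, with residue $I$, and at the points $t-x$, with residues $-c_t(x)F_B(e^{t-x})$.

Put $\epsilon=1/(2|T|)$, and integrate along the lines $\operatorname{Im}v=\pm y_0$, where $y_0\in(0,\pi)$ and $\cos(y_0/2)=\epsilon$. On these lines, with $s=\operatorname{Re}v$, Theorem 4.1 and (4) give
$$\|F_B(e^v)e^{-v/4}\|_{\rm col}\le\frac{e^{|s|/4}}{\sqrt\epsilon},\qquad |2\sinh(v/2)|\ge\frac{\sqrt3}2e^{|s|/2},\qquad \frac1{|W_T(x+v)|}\le e^{|T|\operatorname{artanh}\epsilon}\le\sqrt3 .$$
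The integrand decays exponentially between the lines, so the residue theorem applies. The sum of the residues has norm at most
$$\frac2{2\pi}\cdot\frac{2|W_T(x)|}{\sqrt\epsilon}\int_{\mathbb R}e^{-|s|/4}ds=\frac{16\sqrt2}\pi\sqrt{|T|}\,|W_T(x)| .\qquad∎$$

One consequence has absolute constants. Take Zolotarev's nodes $\lambda_j=b\,\mathrm{dn}^2\big((2j-1)K(k)/(2g),k\big)$ for $1\le j\le g$, where $k=\sqrt{1-a/b}$. They are known to satisfy
$$\max_{\lambda\in[a,b]}\prod_{j=1}^g\left|\frac{\sqrt\lambda-\sqrt{\lambda_j}}{\sqrt\lambda+\sqrt{\lambda_j}}\right|\le2e^{-\pi^2g/\log(16b/a)};$$
see [15] and [1, §3]. The product equals $|W_T(\log\lambda)|$ for $T=\{\log\lambda_j\}$. So for all $g$, $n$ and $A$, interpolation at these nodes gives
$$\max_{\lambda\in[a,b]}\|\Delta(\lambda)\|_{\rm col}\le16\sqrt g\;e^{-\pi^2g/\log(16b/a)} .$$

The spectral norm requires the nodes of §3.3. From here on, $g\ge g_0$, $g>2h\sigma/\pi$ and $\eta=\eta(g,\sigma)$. Equation (2) and the inequality $|\cosh h-\cosh t|\ge c\,\big||t|-h\big|$ imply
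$$\sigma,\ \tau,\ \eta\le Cg,\qquad \nu(J)\le Cg|J|^{1/2}\quad\text{for intervals } J \text{ with } |J|\le1. \tag{5}$$
In particular, every unit interval contains at most $Cg$ nodes.

**Theorem 4.4.** *Let $G(u)=-\log|\tanh(u/4)|$ and $U(u)=\int G(u-t)\,d\nu(t)$. Then $U\ge\pi\sigma$ on $\mathbb R$, $U=\pi\sigma+\eta$ on $[-h,h]$, and $U=\pi\sigma$ on the rest of the support of $\nu$. Moreover, for $\vartheta\in\{0,\frac12\}$, $t\in T_\vartheta$ and $x\in\mathbb R$,*
$$\prod_{t'\in T_\vartheta\setminus t}\Big|\tanh\frac{x-t'}4\Big|\le g^Ce^{-U(x)},\qquad \prod_{t'\in T_\vartheta\setminus t}\Big|\tanh\frac{t-t'}4\Big|\ge e^{-U(t)}. \tag{6}$$

*Proof.* For $0<y\le\pi$, let $\omega(u)$ be the principal square root of $\sigma^2+\tau^2/(\cosh h-\cosh u)$. In this region $\cosh u$ is real only when $x=0$ or $y=\pi$, and it is then less than $1$. So $\omega$ is holomorphic, and it is positive on $y=\pi$. It extends continuously to $y=0$, apart from inverse square root singularities at $\pm h$, and there $\operatorname{Re}\omega\,dx=\pi\,d\nu$.

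Define
$$\tilde U(u)=-\operatorname{Im}\int_{i\pi}^u\omega=\int_y^\pi\operatorname{Re}\omega(x+iy')\,dy',$$
and extend it evenly in $y$. It is bounded and continuous on $\overline\Sigma$, vanishes on $\partial\Sigma$, and is harmonic off $\mathbb R$. The jump of its normal derivative shows that its distributional Laplacian is $-2\pi\nu$. By (4) and (5), $U$ has the same properties. The difference is a bounded harmonic function with zero boundary values, so $U=\tilde U$.

It follows that $U(0)=\pi\sigma+\eta$, that $U(x)\to\pi\sigma$ as $x\to\infty$, and that $U'(x)=-\operatorname{Im}\omega(x+i0)$. This derivative is nonpositive for $x>0$ and vanishes in the interior of the support of $\nu$. That support is $[-h,h]$, together with two rays if $\sigma>0$. Since $U$ is even, the claims about $U$ follow.

For $s>0$ we have $0<-G'(s)\le1/s$. So for any set $J$ with $\nu(J)\le1$, (5) gives
$$\int_JG(x-t')\,d\nu(t')\le G(g^{-2})+\int_0^{g^{-2}}\nu([x-s,x+s])\frac{ds}s\le C\log g. \tag{7}$$
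The nodes divide $\mathbb R$ into gaps. Bounded gaps have mass one, and unbounded gaps have mass at most one.

Suppose that $x$ is not a node. The integral of $G(x-\cdot)$ over a gap not containing $x$ is at most its value at the endpoint nearer to $x$. Distinct gaps use distinct endpoints. Apply (7) to the gap containing $x$ and to the gap that uses $t$. This gives $\sum_{t'\ne t}G(x-t')\ge U(x)-C\log g$, which is the first inequality in (6). It extends to nodes $x$ by continuity.

For the second inequality, bound each $G(t-t')$ by the integral of $G(t-\cdot)$ over the gap adjacent to $t'$ on the side of $t$. These gaps are distinct and have mass one, so the sum is at most $U(t)$. ∎

**Theorem 4.5.** *For every $A\succeq0$ and $\lambda\in[a,b]$, Algorithm 1 with $\sigma=0$ gives $\|\Delta\|_{\rm col}\le g^Ce^{-\eta(g,0)}$. If $g>g_*$, then with $\sigma=\sigma_n$ it gives $\|\Delta\|_2\le g^Ce^{-\eta(g,\sigma_n)}$.*

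*Proof.* Let $x=\log\lambda$. The set $T$ has at most $Cg^2$ points, and the omitted nodes satisfy $\sum_{|t|>h+g}G(x-t)\le Cge^{-g/2}\le C$. So Theorem 4.4 gives, for $t\in T$,
$$|W_T(x)|\le|W_{T\setminus t}(x)|\le g^Ce^{-\pi\sigma-\eta}.$$
If $\sigma=0$, all nodes lie in $[-h,h]$, and Theorem 4.3 finishes the proof.

If $\sigma=\sigma_n$, then $e^{\pi\sigma}=\sqrt n$. By Theorem 4.3, the sum over all of $T$ has relative spectral error at most $g^Ce^{-\eta}$. The algorithm drops the terms with $|t|>h$. For these, $|W_{T\setminus t}(t)|\ge e^{-\pi\sigma}$ by (6). Hence, by (1) and (3),
$$|c_t(x)|\,\|L(e^x)^{-1}L(e^t)\|_2\le4\,\frac{|W_{T\setminus t}(x)|}{|W_{T\setminus t}(t)|}\le g^Ce^{-\eta}.$$
There are at most $Cg^2$ such terms. ∎

### 4.3 Proof of optimality

We first exhibit factors that oscillate in $\log\lambda$.

**Theorem 4.6.** *Let $k\ge N\ge4$ be integers. There is a matrix $B$ of order $3k$, with $0\prec B\preceq I$, that has the following property. For every real $\xi$ with $e^{2\pi|\xi|}\le N$, there are a linear functional $\ell_\xi$ with $|\ell_\xi(X)|\le\sqrt3\|X\|_2$ and a holomorphic function $H_\xi$ on $\Sigma$ such that*
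$$\big|\ell_\xi(F_B(e^u))-e^{(1/4+i\xi)u+H_\xi(u)}\big|\le Cke^{-k/N}\qquad(0\le u\le1+2h),$$
$$|H_\xi(u)|\le C(1+x^2)\,e^{2\pi|\xi|}/N\qquad(u\in\Sigma,\ |x|\le N/4).$$

*Proof.* Put $v=N\cos\theta$, and let $B$ be the Toeplitz matrix with symbol $e^v/(1+e^v)$, indexed from $0$. For $z=e^u\in[1,e^{1+2h}]$, the matrix $I+(z-1)B$ has symbol
$$f=\frac{1+ze^v}{1+e^v}\in[1,z].$$
Its outer factor
$$O(\zeta)=\sum_{l\ge0}o_l\zeta^l=\exp\left(\frac1{4\pi}\int_{-\pi}^\pi\frac{e^{i\theta}+\zeta}{e^{i\theta}-\zeta}\log f\,d\theta\right)$$
has real coefficients. It satisfies $1\le|O|\le\sqrt z$ on the closed unit disk and $O(\zeta)O(1/\zeta)=f$ on the circle.

*Comparison with the finite factor.* Continue $f$ by setting $v=N(\zeta+1/\zeta)/2$. For $1\le|\zeta|\le e^{1/N}$ we have $|\operatorname{Im}v|<\pi/2$, so $\operatorname{Re}e^v>0$ and $|f|\ge1$. Thus $1/O=O(1/\zeta)/f$ extends holomorphically to $|\zeta|\le e^{1/N}$, with modulus at most $\sqrt z$. By Parseval's identity, the Taylor polynomial $p_j$ of $o_0/O$ of degree $j$ satisfies $\|p_jO-o_0\|\le Ce^{-j/N}$ in $L^2(d\theta/2\pi)$.

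The functions $X_i=\zeta^{-i}O$ have Gram matrix $I+(z-1)B$. Let $Y_j$ be their Gram–Schmidt orthonormalization, and write $F=F_B(z)$. Then $F_{ij}=\langle X_i,Y_j\rangle$. Since $p_j(0)=1$,
$$F_{jj}^2\le\|p_jO\|^2\le o_0^2+Ce^{-2j/N}.$$
Also $\langle X_i,\zeta^{-j}\rangle=o_{i-j}$, which is zero for $i<j$. Hence $\langle Y_j,\zeta^{-j}\rangle=o_0/F_{jj}$ and $\|Y_j-\zeta^{-j}\|\le Ce^{-j/N}$. We conclude that
$$|F_{ij}-o_{i-j}|\le Ce^{-j/N}. \tag{8}$$

*The functional.* For lower triangular $X$, consider
$$\frac1k\sum_{j=k}^{2k-1}\ \sum_{i=j}^{3k-1}\zeta^{i-j}X_{ij}.$$
For $|\zeta|=1$, this is $1/k$ times the bilinear form of $X$ at vectors of lengths $\sqrt{3k}$ and $\sqrt k$. By the maximum principle it is at most $\sqrt3\|X\|_2$ in modulus for all $|\zeta|\le1$.

Let $\ell_\xi$ be this functional at the point $\zeta_\xi=i\tanh(\pi\xi)$, extended to all matrices by Hahn–Banach. We have $1-|\zeta_\xi|\ge e^{-2\pi|\xi|}\ge1/N$. So (8) gives
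$$|\ell_\xi(F)-O(\zeta_\xi)|\le Cke^{-k/N}+C\sum_{l>k}e^{-l/N}\le Cke^{-k/N}.$$

*The value of the outer function.* Write $\log f=u\mathbf 1_{v>0}+q(u,\theta)$, where
$$q(u,\theta)=\log\big(1+e^{-u\operatorname{sgn}v-|v|}\big)-\log\big(1+e^{-|v|}\big).$$
The indicator contributes $u\big(\frac14+\frac1\pi\arctan\zeta_\xi\big)=(\frac14+i\xi)u$ to $\log O(\zeta_\xi)$. Let $H_\xi(u)$ be the contribution of $q$. With principal logarithms it is holomorphic on $\Sigma$.

Uniformly in $|y|<\pi$, the quantity $|\log(1+e^{s+iy})|$ is at most $Ce^s$ for $s\le-1$, at most $C+\big|\log|s|\big|$ for $|s|\le1$, and at most $C+s$ for $s\ge1$. Where $|v|\le N/2$ we have $|d\theta|\le C|dv|/N$, so this region contributes at most $C(1+x^2)/N$ to $\int|q|\,d\theta$. Elsewhere $|q|\le Ce^{-N/4}$, because $|x|\le N/4$. The kernel has modulus at most $2e^{2\pi|\xi|}$, and the bound on $H_\xi$ follows. ∎

The next result shows that no linear relation among $g+1$ suitably placed factors can be accurate for every $B$. Let $t_0,\dots,t_g$ be the points of $T_0$ in $[-h,h]$. Put
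$$u_j=t_j+h+1\in[1,1+2h],\qquad z_j=e^{u_j},\qquad m=\max\big(2,\lfloor e^{2\pi\sigma}/(g+1)\rfloor\big).$$
For $\beta\in\mathbb R^{g+1}$, define
$$\|\beta\|_*=\max_B\Big\|\sum_j\beta_jF_B(z_j)\Big\|_2,$$
where $B$ ranges over matrices of order $m$ with $0\preceq B\preceq I$. Smaller orders are included by padding $B$ with zeros.

**Theorem 4.7.** *For every $\beta$, we have $\|\beta\|_*\ge g^{-C}e^{-\eta}\|\beta\|_\infty$.*

*Proof.* Normalize $\|\beta\|_\infty=1$ and put $\epsilon=\max(\|\beta\|_*,e^{-g^2})$. Let $Q$ be the rectangle $|x|\le3\log g$, $|y|\le\pi-1/g$. We may assume that $1+2h\le\log g$.

*Step 1: a family of test functions.* For $\delta,p\in[0,1]$ and $z\ge1$, let
$$\psi_{\delta,p}(z)=(1-\delta)z+\frac{\delta z}{1-p+pz}\in[1,z].$$
Given $0\preceq B\preceq I$, set
$$\tilde B=\begin{pmatrix}pI&\sqrt{\delta p(1-p)}\,B^{1/2}\\ \sqrt{\delta p(1-p)}\,B^{1/2}&(1-\delta p)B\end{pmatrix}.$$
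For the scalar $B=1$, this matrix has eigenvalues $1$ and $p(1-\delta)$. Congruence by $\operatorname{diag}(I,B^{1/2})$ then shows that $0\preceq\tilde B\preceq I$ in general.

The Schur complement of the first block of $I+(z-1)\tilde B$ is $I+(\psi_{\delta,p}(z)-1)B$. So $F_B(\psi_{\delta,p}(z))$ is the trailing block of $F_{\tilde B}(z)$. For $B$ of order at most $m/2$ we obtain
$$\Big\|\sum_j\beta_jF_B(\psi_{\delta,p}(z_j))\Big\|_2\le\epsilon. \tag{9}$$

We claim that there is $\sigma'\ge\max(0,\sigma-C\log g)$ such that, for each $|\xi|\le\sigma'$, some holomorphic function $\varphi_\xi$ on $\Sigma$ satisfies
$$\Big|\sum_j\beta_j\varphi_\xi(\log\psi_{\delta,p}(z_j))\Big|\le C\epsilon\qquad(\delta,p\in[0,1]), \tag{10}$$
$$|\varphi_\xi(u)|\le e^{Cg},\qquad|\varphi_\xi'(u)|\ge g^{-C}|e^{i\xi u}|\qquad(u\in Q). \tag{11}$$

Let $N=\lfloor m/(6g^3)\rfloor$. If $N<g^2$, then $\sigma\le C\log g$. Take $\sigma'=0$ and $\varphi_0(u)=e^{u/2}$, and use (9) with the scalar $B=1$.

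Otherwise, apply Theorem 4.6 with $k=g^3N$. Define $\sigma'$ by $e^{2\pi\sigma'}=N/g^2$, so that $\sigma-C\log g\le\sigma'\le\sigma$. Put $\varphi_\xi(u)=e^{(1/4+i\xi)u+H_\xi(u)}$. Since $6k\le m\le e^{Cg}$, the total approximation error $C(g+1)ke^{-g^3}$ is at most $\epsilon$. So (9) gives (10).

For $|x|\le4\log g$ we have $|H_\xi|\le Cg^{-2}\log^2g$. Cauchy's estimate on disks of radius $1/(2g)$ gives $|H_\xi'|\le1/8$ on $Q$. Thus $|\varphi_\xi'|\ge|\varphi_\xi|/8$ there, and (11) follows.

*Step 2: differentiation in $\delta$.* Fix $\xi_0\in[-\sigma',\sigma']$ and $p\in(0,1]$. Write $\varphi=\varphi_{\xi_0}$, and let $\Psi(\delta)$ be the sum in (10).

Each $\psi_{\delta,p}(z_j)$ is affine in $\delta$ with bounded slope. So there is a Bernstein ellipse around $[0,1]$, depending only on $h$, inside which every $\log\psi_{\delta,p}(z_j)$ lies in $Q$. By (10) and (11), the Chebyshev coefficients of $\Psi$ on $[0,1]$ satisfy $|\alpha_l|\le\min(C\epsilon,e^{Cg-cl})$. Splitting the sum at $l=g^3$, we get
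$$|\Psi'(0)|\le2\sum_ll^2|\alpha_l|\le g^C\epsilon .$$
Direct differentiation gives $\Psi'(0)=S(-(1-p)/p)$, where
$$S(z)=\sum_j\frac{\beta_j(z_j-1)\varphi'(u_j)}{z-z_j}.$$
Hence $|S|\le g^C\epsilon$ on $(-\infty,0]$.

*Step 3: a bound at every frequency.* Let $P(u)=\prod_j\tanh((u-u_j)/4)$. The product $S(e^u)P(u)$ is holomorphic and bounded on $\overline\Sigma$, and $|P|=1$ on $\partial\Sigma$. By the Phragmén–Lindelöf principle, the product is at most $g^C\epsilon$ in modulus throughout $\Sigma$.

On $\partial Q$ we have $\cos(y/2)/\cosh((x-u_j)/2)\le2/g$ for every $j$. So (4) gives $|P|\ge c$, and hence $|S(e^u)|\le g^C\epsilon$, on $\partial Q$.

Put $\tilde\beta_j=(1-1/z_j)\beta_j$. For real $\xi$, the residue theorem gives
$$\sum_j\tilde\beta_je^{i\xi u_j}=\frac1{2\pi i}\oint_{\partial Q}S(e^u)\frac{e^{i\xi u}}{\varphi'(u)}\,du .$$
Choose $\xi_0$ to be the point of $[-\sigma',\sigma']$ nearest to $\xi$. Using (11) and $\sigma'\ge\sigma-C\log g$, we obtain
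$$\Big|\sum_j\tilde\beta_je^{i\xi t_j}\Big|\le g^C\epsilon\,e^{\pi(|\xi|-\sigma)_+}. \tag{12}$$

*Step 4: isolating one coefficient.* Choose $l$ with $|\beta_l|=1$, and let
$$f(u)=e^{-u^2}\prod_{t\in T_0\setminus t_l}\operatorname{sgn}(t)\tanh\frac{t-u}4,$$
with the convention $\operatorname{sgn}0=1$. The product converges locally uniformly on $\Sigma$ and has modulus at most one. The function $f$ vanishes at $t_j$ for $j\ne l$. Theorem 4.4 gives
$$|f(t_l)|\ge ce^{-\pi\sigma-\eta},\qquad |f(x)|\le g^Ce^{-\pi\sigma}e^{-x^2}\quad(x\in\mathbb R).$$

Write $f(x)=\int\hat f(\xi)e^{i\xi x}d\xi$. Estimate the integral defining $\hat f$ first on $\mathbb R$, and then on lines approaching $\partial\Sigma$. This gives $|\hat f(\xi)|\le g^Ce^{-\pi\max(\sigma,|\xi|)}$. Now use (12) for $|\xi|\le g^3$, and the trivial bound $g+1$ elsewhere:
$$ce^{-\pi\sigma-\eta}\le\Big|\sum_j\tilde\beta_jf(t_j)\Big|\le g^C\epsilon\,e^{-\pi\sigma}+g^Ce^{-\pi g^3}\le g^C\epsilon\,e^{-\pi\sigma}.$$
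Thus $\epsilon\ge g^{-C}e^{-\eta}$. By (5) this exceeds $e^{-g^2}$ for $g\ge g_0$, so $\epsilon=\|\beta\|_*$. ∎

Our main result now follows by assembling a single hard matrix.

**Theorem 4.8.** *There are $C,c,g_0>0$, depending only on $b/a$, for which the following hold.*

*(i) If $g\ge g_0$ and $n\ge2(g+1)$, then*
$$g^{-C}e^{-\eta(g,0)}\le E_{\rm rms}(g,n)\le E_{\rm col}(g,n)\le g^Ce^{-\eta(g,0)}.$$

*(ii) If also $g>g_*$, then*
$$g^{-C}e^{-\eta(g,\sigma_n)}\le E_2(g,n)\le g^Ce^{-\eta(g,\sigma_n)}.$$
*Algorithm 1 attains the upper bounds in (i) and (ii), without the condition $n\ge2(g+1)$.*

*(iii) Fix $0<\delta<1$. For all sufficiently large $n$,*
$$E_2(g,n)\ge c\sqrt\delta\quad\text{if } g\le(1-\delta)g_*,\qquad E_2(g,n)\le n^{-c\delta^2}\quad\text{if } g\ge(1+\delta)g_* .$$

*Proof.* The upper bounds in (i) and (ii) are Theorem 4.5. For $\sigma=\sigma_n$, equation (2) gives $g-g_*\le C\tau$. The definition of $\eta$ and (5) give $\eta\ge c\tau^2/g$. So $\eta\ge c(g-g_*)^2/g$, which yields the upper bound in (iii).

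For the lower bounds, we first convert a matrix $B$ with $0\prec B\preceq I$ into a ridge problem. Put
$$J=\mathcal C(B),\qquad\lambda_0=e^{-h-1},\qquad A=\lambda_0J^{-1}(I-B)J^{-T}\succeq0 .$$
Then $L(\lambda_0z)=\sqrt{\lambda_0}\,J^{-1}F_B(z)$. Suppose that $\hat L$ is a $g$-term approximation with error at most $E$, in the rms or the spectral norm. The matrices $\hat F(z)=J\hat L(\lambda_0z)/\sqrt{\lambda_0}$ lie in a space of dimension at most $g$, and
$$\|\hat F(z)-F_B(z)\|_\bullet=\|F_B(z)\Delta(\lambda_0z)\|_\bullet\le CE\qquad(e\le z\le e^{1+2h}). \tag{13}$$

*Lower bounds in (i) and (ii).* Take $\sigma=0$ for (i) and $\sigma=\sigma_n$ for (ii). In both cases $(g+1)m\le n$.

We use Auerbach's maximal determinant argument [8]. Consider the vectors $(v^TF_B(z_j)v')_{j=0}^g$, where $v,v'$ are real unit vectors and $0\preceq B\preceq I$ has order $m$. They form a compact set, which spans $\mathbb R^{g+1}$ by Theorem 4.7. Choose $g+1$ of them whose determinant has the largest modulus. By Cramer's rule, every vector in the set is a combination of these with coefficients in $[-1,1]$. So the direct sum $B_*$ of the corresponding matrices satisfies
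$$\Big\|\sum_j\beta_jF_{B_*}(z_j)\Big\|_2\ge\frac{\|\beta\|_*}{g+1}\qquad\text{for all }\beta .$$

Form $B$ of order $n$ from as many copies of $B_*$ as fit, padded with zeros. In case (i) we have $m=2$, so there are at least $n/(4(g+1))$ copies. Passing to the rms norm therefore loses at most a factor $2\sqrt{g+1}$. Next, replace $B$ by $(1-s)B+sI$ with $s>0$ small. This makes $B$ positive definite, and by compactness it loses at most a factor $2$. In the relevant norm we now have
$$\Big\|\sum_j\beta_jF_B(z_j)\Big\|_\bullet\ge g^{-C}e^{-\eta}\|\beta\|_\infty\qquad\text{for all }\beta .$$
The $g+1$ matrices $\hat F(z_j)$ satisfy a linear relation with $\|\beta\|_\infty=1$. For this $\beta$, the left side is at most $C(g+1)E$ by (13). Hence $E\ge g^{-C}e^{-\eta}$.

*Lower bound in (iii).* Take $B$ from Theorem 4.6 with $k=\lfloor n/3\rfloor$ and $N=\lfloor k/\log^2n\rfloor$. Pad it to order $n$ with an identity block, and apply the functionals to the leading block. Put $M=\lfloor(1-\delta/2)g_*\rfloor$ and
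$$x_j=1+\frac{2hj}M,\qquad\xi_l=\frac\pi h\Big(l-\frac M2\Big)\qquad(0\le j,l<M).$$
Then $e^{2\pi|\xi_l|}\le n^{1-\delta/2}=o(N)$.

The matrix with entries $e^{-x_j/4}\ell_{\xi_l}(\hat F(e^{x_j}))$ has rank at most $g$. By Theorem 4.6 and (13), it differs entrywise from $(e^{i\xi_lx_j})$ by at most $CE+o(1)$. The latter is a discrete Fourier matrix up to unimodular row and column factors, so all its singular values equal $\sqrt M$. The Eckart–Young theorem gives
$$M(M-g)\le M^2\big(CE+o(1)\big)^2 .$$
Since $1-g/M\ge\delta/2-o(1)$, we conclude that $E\ge c\sqrt\delta$ for large $n$. ∎

## 5 Conclusions & Future Work

We gave an explicit bound for *pi*Cholesky at every degree, and we identified the optimal exponent of $g$-term approximation of the Cholesky path. In the root mean-squared norm, the number of factorizations needed for a given accuracy is bounded independently of the dimension and of the conditioning of $A$. In the spectral norm, vanishing worst-case error becomes possible at $(1+o(1))\log(b/a)\log n/(2\pi^2)$ factorizations.

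We have not determined the polynomial prefactors, the width of the transition around $g_*$, or the dependence of the constants in Theorem 4.8 on $b/a$. The analysis is also worst-case and assumes exact arithmetic. It would be useful to learn which Hessians arising in practice avoid the factor $\log n$, and whether reordering the variables can remove it.

## References

[1] B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 38, 2017. arXiv:1609.09494.

[2] H. Boche and V. Pohl. Spectral factorization for polynomial spectral densities: impact of dimension. *IEEE Trans. Inform. Theory*, 53:4236–4241, 2007.

[3] A. Edelman and W. F. Mascarenhas. On Parlett's matrix norm inequality for the Cholesky decomposition. *Numer. Linear Algebra Appl.*, 2, 1995.

[4] S. D. Fisher and C. A. Micchelli. The $n$-width of sets of analytic functions. *Duke Math. J.*, 47, 1980.

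[5] G. H. Golub and C. Van Loan. Unsymmetric positive definite linear systems. *Linear Algebra Appl.*, 28, 1979.

[6] U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[7] N. J. Higham. Factorizing complex symmetric matrices with positive definite real and imaginary parts. *Math. Comp.*, 67:1591–1599, 1998.

[8] W. B. Johnson and J. Lindenstrauss. Basic concepts in the geometry of Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

[9] D. Kuang, A. Gittens, and R. Hamid. Cholesky factor interpolation for efficient approximate cross-validation. arXiv:1404.0466, 2014.

[10] H. J. Landau and H. O. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty, III. *Bell System Tech. J.*, 41, 1962.

[11] M. Sugihara. Near optimality of the sinc approximation. *Math. Comp.*, 72, 2003.

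[12] J.-G. Sun. Perturbation bounds for the Cholesky and QR factorizations. *BIT*, 31, 1991.

[13] K. Tanaka, T. Okayama, and M. Sugihara. Potential theoretic approach to design of accurate formulas for function approximation in symmetric weighted Hardy spaces. arXiv:1511.04530, 2015.

[14] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[15] E. Wachspress. *The ADI Model Problem*. Springer, 2013.

[16] Y. Wang and M. Pilanci. Sketching the Krylov subspace: faster computation of the entire ridge regularization path. arXiv:2210.12212, 2022.
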